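\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\DT}{\Delta t}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dv}{\operatorname{div}}

\title{Mesh-independent Newton convergence in implicit solvers for degenerate parabolic equations with $C^{1,1}$ diffusivity and Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the undamped Newton iteration, started from the previous time level, for the backward Euler finite difference discretization of $u_t=\nabla\cdot(D(u)\nabla u)$. The grids are uniform, on boxes of any dimension $d$, with homogeneous Dirichlet or periodic conditions. Donatelli, Semplice and Serra-Capizzano proved convergence in one dimension for $\DT\le Ch$. We remove the dependence on the mesh size $h$. If $D\ge0$ on $\R$, $D'$ has Lipschitz constant $L$ and the previous time level has Lipschitz constant $M$, then the convergence is quadratic, uniformly in $h$, whenever $\DT\le c_d/(LM^2)$. In this class the bound is optimal up to the constant. On periodic grids the hypothesis propagates from the initial datum up to a time of order $1/(LM^2)$. For the porous medium equation with $m\ge2$ and nonnegative data with Lipschitz pressure, which allow moving fronts, we prove uniform superlinear convergence for $\DT\le ch$. In one dimension we show that this restriction is necessary for a uniform rate and that, on periodic grids, the Lipschitz bound on the pressure persists for all times.

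\noindent{\bf AMS SC: 65M22, 65H10 (65M06, 35K65)}
\end{abstract}

\section{Introduction}

The subject of this paper is the implicit time integration of
\begin{equation}\label{eq:pde}
\frac{\partial u}{\partial t}=\nabla\cdot(D(u)\nabla u),
\end{equation}
where the diffusivity $D\ge0$ is allowed to vanish. The best known example is the porous medium equation, $D(u)=mu^{m-1}$, which describes gas filtration, groundwater flow and the spreading of crowded populations \citep[see][]{Vazquez}. The backward Euler method is attractive for \eqref{eq:pde} because its stability does not tie the time step $\DT$ to the mesh size $h$. Each step, however, requires the solution of a nonlinear system, and the convergence theory of the nonlinear solver may bring such a tie back.

For the standard finite difference scheme in one dimension, \citet[Theorem 2.7]{DSS} proved that the Newton method, started from the previous time level, converges if $\DT\le Ch$. They assume that $D'$ is Lipschitz continuous. Their bound for the inverse Jacobian assumes that the previous level samples a solution with Lipschitz derivative; they note that Lipschitz continuity is enough, and that a similar analysis is possible in two dimensions. The restriction comes from the Kantorovich theorem in the maximum norm, where the first correction is $O(\DT)$ and the Lipschitz constant of the Jacobian is $O(\DT/h^2)$.

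The other analyses of the Newton method for degenerate problems that we know of also depend on the mesh. \citet{RPK} treat regularized problems under a condition that couples $\DT$, $h$ and the regularization parameter. \citet{BC} avoid regularization by a change of unknown and obtain local quadratic convergence on a given mesh. When the nonlinearity is diagonal, monotone nested Newton iterations are available \citep{CZ}. Mesh independence is classical for equations that are regular in a fixed Banach space \citep{ABPR}, and implicit steps of nondegenerate gradient flows are analysed by \citet{AL}. In the degenerate case it has been obtained by replacing the Jacobian with a stabilized matrix, at the price of quadratic convergence \citep{MP,SMPS,JMP}. To our knowledge, $\DT\le Ch$ is still the weakest known restriction for the scheme and the class of diffusivities of \citet{DSS}.

Here we keep their scheme, their iteration and their initial guess. Let $D\ge0$ on $\R$, and let $L$ and $M$ be Lipschitz constants of $D'$ and of the previous time level. Our main result, Theorem~\ref{th:main}, gives quadratic convergence, uniformly in $h$, under the condition
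\begin{equation}\label{eq:cond}
LM^2\DT\le c,
\end{equation}
where $c$ depends only on the space dimension. It holds for uniform grids on boxes, with homogeneous Dirichlet or periodic conditions. For $LM^2\DT\ge32$ the iteration can cycle, so that only the constant in \eqref{eq:cond} can be improved.

The proof rests on the following observation. One implicit step couples points at a distance of about $(h^2+\DT\,D(u))^{1/2}$. Under \eqref{eq:cond} this length is almost constant over distances comparable to itself, even next to the zeros of $D$. In norms adapted to it, the Jacobian is locally a small perturbation of an operator with constant coefficients. The general tools are classical: freezing of coefficients, the inequality of \citet{Glaeser} for nonnegative functions, and the affine invariant form of the Newton estimates \citep{DH}.

Moving fronts of the porous medium equation do not satisfy the hypotheses of Theorem~\ref{th:main} uniformly in $h$, but the same method applies to them. For $m\ge2$ and nonnegative data with Lipschitz pressure it gives uniform superlinear convergence for $\DT\le ch$. This covers the Barenblatt profiles used in the experiments of \citet{DSS}, which are not Lipschitz continuous when $m>2$. In one dimension we also prove that such a front requires at least a constant times $\DT/h$ iterations.

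Section~\ref{sec:method} describes the scheme and contains the main theorem and its optimality. In Section~\ref{sec:many} we derive its hypothesis from one on the initial datum, on a time interval independent of $h$, for periodic problems and for a class of Dirichlet problems. Section~\ref{sec:pme} deals with the porous medium equation, and Section~\ref{sec:concl} lists some open questions.

\section{The numerical method in $d$ dimensions}\label{sec:method}

We first write the scheme and split its Jacobian into a main part and a quadrature error. In Subsection~\ref{ssec:lin} we invert the main part in weighted norms, and in Subsection~\ref{ssec:newton} we deduce the convergence results.

\subsection{The finite difference scheme}

The grid, of spacing $h$, is indexed either by a box $\prod_{k=1}^d\{0,\dots,N_k+1\}$, $N_k\ge1$, or by a discrete torus. On the torus all nodes are interior, and grid functions are identified with periodic functions on $\Z^d$. We write $i\sim j$ for nearest neighbours and $V$ for the space of grid functions vanishing at the boundary nodes. Equations are imposed at the interior nodes.

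A \emph{flux} is a family $q_{ij}=-q_{ji}$, $i\sim j$, which vanishes when $i$ and $j$ are both boundary nodes. We use the undivided operators
\[
(\nabla v)_{ij}=v_j-v_i,\qquad (\dv q)_i=\sum_{j\sim i}q_{ij},\qquad A=-\dv\nabla .
\]
Let $f=u^{n-1}\in V$ be the previous time level, and set
\[
a(x)=\frac{\DT}{h^2}D(x),\qquad g(x,y)=\frac{a(x)+a(y)}2\,(y-x),\qquad g(u)_{ij}=g(u_i,u_j).
\]
The scheme of \citet{DSS} is the equation $F(u^n)=0$, where
\begin{equation}\label{eq:F}
F(u)=u-f-\dv g(u),\qquad u\in V.
\end{equation}
Throughout the paper the Newton iteration is
\begin{equation}\label{eq:newton}
u^{n,0}=f,\qquad u^{n,s+1}=u^{n,s}-F'(u^{n,s})^{-1}F(u^{n,s}).
\end{equation}
If $D\ge0$ on $\R$ and $f\ge0$, then every zero of $F$ is nonnegative, because $u_i\ge f_i$ at an interior minimum. We refer to this as the minimum principle.

Let $\Phi(x)=\int_0^xa$ and let $E(x,y)=g(x,y)-\Phi(y)+\Phi(x)$ be the error of the trapezoidal rule. Then $E$ is antisymmetric and
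\[
\frac{\partial E}{\partial y}=B(x,y):=\frac{y-x}2\,\beta(x,y),\qquad
\beta(x,y)=\int_0^1\bigl(a'(y)-a'(x+t(y-x))\bigr)\,dt .
\]
Hence, with products of grid functions taken node by node,
\begin{align}
F(u)&=u-f+A\Phi(u)-\dv E(u),\label{eq:split}\\
F'(u)v&=v+A(a(u)v)-\dv(Q(u)v),\label{eq:jac}
\end{align}
where $(Q(u)v)_{ij}=B(u_i,u_j)v_j-B(u_j,u_i)v_i$. We shall compare $F'(u)$ with the operator
\[
Jv=v+A(a(f)v).
\]

\subsection{Weighted estimates for the linear systems}\label{ssec:lin}

Assume that $D(f_i)\ge0$ at all nodes. The diffusion length of one step, counted in cells, is
\[
\ell_i=\sqrt{1+a(f_i)}\ge1 .
\]
We also need a local scale $\rho_i$ for the values of the unknown.

\begin{definition}\label{def:weight}
Let $\varepsilon,\alpha\in(0,1]$ and $D\in C^1(\R)$. A positive grid function $\rho$ is an \emph{$(\varepsilon,\alpha)$-weight} for $f$ if, for every node $i$, every $j\sim i$ and all $x,y\in I_i=[f_i-\rho_i,f_i+\rho_i]$,
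\begin{gather}
|f_j-f_i|\le\varepsilon\rho_i/\ell_i,\qquad |\rho_j-\rho_i|\le\varepsilon\rho_i/\ell_i,\label{eq:W1}\\
|a'(x)|\le\ell_i^2/\rho_i,\qquad |a'(x)-a'(y)|\le\ell_i^2\rho_i^{-1-\alpha}|x-y|^\alpha.\label{eq:W2}
\end{gather}
\end{definition}

These conditions imply, for $j\sim i$,
\begin{equation}\label{eq:slow}
|a(f_j)-a(f_i)|\le\varepsilon\ell_i,\qquad|\ell_j-\ell_i|\le\varepsilon,\qquad\rho_j\le2\rho_i .
\end{equation}
For grid functions $v$, fluxes $q$ and $\gamma\in\R$ we define
\[
[v]_\gamma=\max_i\frac{|v_i|}{\rho_i\ell_i^\gamma},\qquad
[q]_\gamma=\max_i\max_{j\sim i}\frac{|q_{ij}|}{\rho_i\ell_i^\gamma},\qquad
\|v\|=[v]_0+[\nabla v]_{-1}.
\]
In this section all constants depend only on $d$ and $\alpha$. The symbols $\partial,\partial'$ stand for any of the differences $v\mapsto v_{\cdot\pm e_k}-v$ on $\Z^d$, $\|\cdot\|_1$ is the norm of $l^1(\Z^d)$, and $\mathbf 1_0$ is the unit impulse at the origin. We begin with a truncated Green function.

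\begin{lemma}\label{lem:kernel}
Let $b\ge0$, $\ell=\sqrt{1+b}$ and $R\ge1$. There are functions $H,Z$ on $\Z^d$, supported in $\{|i|_\infty\le R\ell+1\}$, such that $H+bAH=\mathbf 1_0+Z$ and
\[
\|Z\|_1\le\frac CR,\qquad\|\partial H\|_1\le\frac C\ell,\qquad\|AH\|_1\le\frac C{\ell^2},\qquad\|\partial\partial'H\|_1\le\frac C{\ell^{2-\alpha}} .
\]
\end{lemma}

\begin{proof}
The heat kernel $P_t=e^{-tA}\mathbf 1_0$ is the convolution of $2d$ Poisson laws of mean $t$, one along each direction $\pm e_k$. The Poisson weights satisfy $\pi_l-\pi_{l-1}=\pi_l(1-l/t)$, so $\sum_l|\pi_l-\pi_{l-1}|\le t^{-1/2}$ by the Cauchy--Schwarz inequality. Using also $P_t=P_{t/2}*P_{t/2}$, we get
\[
\|\partial P_t\|_1\le t^{-1/2},\qquad\|\partial\partial'P_t\|_1\le\min(4,2/t)\le4t^{-1+\alpha/2}.
\]
The function $G=\int_0^\infty e^{-t}P_{bt}\,dt$ satisfies $G+bAG=\mathbf 1_0$ and $\|G\|_1=1$. It obeys the three bounds claimed for $H$. For $b\le1$ this is trivial. For $b\ge1$ it follows by integrating the above estimates and from $AG=(\mathbf 1_0-G)/b$.

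Fix $\zeta\in C_c^2((-1,1)^d)$ with $\zeta(0)=1$, and put $\chi_i=\zeta(i/(R\ell))$ and $H=\chi G$. The first and second differences of $\chi$ are bounded by $C/(R\ell)$ and $C/(R\ell)^2$. The discrete product rule gives the bounds for $H$, and also $\|AH-\chi AG\|_1\le C/(R\ell^2)$. It remains to take $Z=b(AH-\chi AG)$.
\end{proof}

\begin{proposition}\label{prop:lin}
There is $\varepsilon_1>0$ such that, if $\rho$ is an $(\varepsilon,\alpha)$-weight with $\varepsilon\le\varepsilon_1$, then $J$ is invertible on $V$. Moreover, for $z\in V$ and any flux $q$, the solution of $Jv=Az+\dv q$ satisfies
\begin{align}
[v]_0&\le C\bigl([z]_2+[q]_1\bigr),\label{eq:lin0}\\
\|v\|&\le C\bigl([\nabla z]_1+[q]_{1-\alpha}\bigr).\label{eq:lin1}
\end{align}
\end{proposition}

\begin{proof}
It suffices to prove the estimates for any solution $v\in V$, since \eqref{eq:lin0} then shows that $J$ is injective. In the Dirichlet case we reflect repeatedly in the faces of the box. We extend $v$ and $z$ as odd functions and $a(f)$, $\ell$, $\rho$ as even functions, and we set $q_{i'j'}=-q_{ij}$ for the mirror images $i',j'$ of $i,j$. Both sides of the equation are odd, so it holds on all of $\Z^d$. The norms, the bounds \eqref{eq:slow} and the second bound in \eqref{eq:W1} are preserved.

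Let $R\ge1$ and $32dR\varepsilon\le1$. Fix a node, take it as the origin and put $b=a(f_0)$. Each node of the cube $\mathcal Q=\{|i|_\infty\le R\ell_0+3\}$ is joined to the origin by a path in $\mathcal Q$ of at most $4dR\ell_0$ edges. Along such a path $\ell$ changes by at most $\varepsilon$ per edge, and hence $\log\rho$ by at most $2\varepsilon/\ell_0$. Therefore, on $\mathcal Q$,
\[
\tfrac12\ell_0\le\ell_i\le2\ell_0,\qquad\rho_i\le2\rho_0,\qquad|a(f_i)-b|\le CR\varepsilon\ell_0^2 .
\]
With $y=z+(b-a(f))v$ the equation reads $v+bAv=Ay+\dv q$. Convolution with the kernel of Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:rep}
v=-Z*v+(AH)*y+H*\dv q .
\end{equation}
Here $\dv q$ is the sum over $k$ of the backward differences of $i\mapsto q_{i,i+e_k}$, and these differences can be moved onto $H$. Evaluating \eqref{eq:rep} at the origin we find
\[
\frac{|v_0|}{\rho_0}\le C(R^{-1}+R\varepsilon)[v]_0+C\bigl([z]_2+[q]_1\bigr).
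\]
Next we apply $\partial$ to \eqref{eq:rep}, letting it act on $v$ in the first term, on $y$ in the second and on $H$ in the third. By \eqref{eq:slow}, at the nodes involved,
\[
|\partial y|\le C\rho_0\ell_0\bigl([\nabla z]_1+R\varepsilon[\nabla v]_{-1}+\varepsilon[v]_0\bigr).
\]
Consequently
\[
\frac{\ell_0|(\partial v)_0|}{\rho_0}\le C(R^{-1}+R\varepsilon)[\nabla v]_{-1}+C\bigl([v]_0+[\nabla z]_1+[q]_{1-\alpha}\bigr).
\]
The constants do not depend on $R$. We choose first $R$ and then $\varepsilon_1$ so that $C(R^{-1}+R\varepsilon_1)\le1/2$, and take the maximum over the node and over $\partial$. This proves \eqref{eq:lin0}, and it proves \eqref{eq:lin1} with an additional term $C[v]_0$ on the right. Finally, \eqref{eq:lin0} applied to $Jv=\dv(q-\nabla z)$ gives $[v]_0\le C([\nabla z]_1+[q]_1)$, and $[q]_1\le[q]_{1-\alpha}$.
\end{proof}

\subsection{Convergence of the Newton iteration}\label{ssec:newton}

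We use the norm $\|\cdot\|$ to keep the iterates in the ball $\mathcal B_r=\{u\in V:\|u-f\|\le r\}$, and the weaker norm $[\cdot]_0$ to measure the order of convergence.

\begin{proposition}\label{prop:jac}
There is $C_1\ge1$ with the following property. Let $\rho$ be an $(\varepsilon,\alpha)$-weight with $\varepsilon\le\varepsilon_1$, and let $\varepsilon\le r\le1/4$. Then, for $u,\tilde u\in\mathcal B_r$ and $v\in V$,
\begin{gather}
\|J^{-1}F(f)\|\le C_1\varepsilon,\label{eq:res}\\
\|v-J^{-1}F'(u)v\|\le C_1r\|v\|,\qquad[v-J^{-1}F'(u)v]_0\le C_1r[v]_0,\label{eq:close}\\
\bigl[J^{-1}(F'(u)-F'(\tilde u))v\bigr]_0\le C_1[u-\tilde u]_0^\alpha\,[v]_0.\label{eq:holder}
\end{gather}
\end{proposition}

\begin{proof}
Fix $j\sim i$. For $u\in\mathcal B_r$ we have $|u_i-f_i|\le r\rho_i$ and $|u_j-u_i|\le2r\rho_i/\ell_i$, so $u_i,u_j\in I_i$. If $x,y\in I_i$ and $|y-x|\le2r\rho_i/\ell_i$, then \eqref{eq:W2} gives
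\begin{equation}\label{eq:B}
|\beta(x,y)|\le\ell_i^{2-\alpha}/\rho_i,\qquad|B(x,y)|\le r\ell_i^{1-\alpha}.
\end{equation}

Since $|a|\le2\ell_i^2$ on $I_i$, we have $[\nabla\Phi(f)]_1\le2\varepsilon$. Since $E(x,y)=\int_x^yB(x,t)\,dt$, we have $[E(f)]_{1-\alpha}\le\varepsilon$. Now \eqref{eq:res} follows from \eqref{eq:split} and \eqref{eq:lin1}, because $\Phi(f)\in V$.

For \eqref{eq:close}, write $F'(u)v-Jv=Az-\dv(Q(u)v)$ with $z=wv$ and $w=a(u)-a(f)$. By \eqref{eq:W2}, $|w_i|\le r\ell_i^2$ and $|w_j-w_i|\le3r\ell_i$. Together with \eqref{eq:B} and $\rho_j\le2\rho_i$, this yields
\[
[z]_2\le r[v]_0,\qquad[\nabla z]_1\le6r\|v\|,\qquad[Q(u)v]_1\le[Q(u)v]_{1-\alpha}\le3r[v]_0 .
\]
Both inequalities follow from Proposition~\ref{prop:lin}.

For \eqref{eq:holder}, let $\sigma=[u-\tilde u]_0\le1$. Then $[(a(u)-a(\tilde u))v]_2\le\sigma[v]_0\le\sigma^\alpha[v]_0$. Let $(x,y)$ be $(u_i,u_j)$ or $(u_j,u_i)$, and let $(\tilde x,\tilde y)$ be the corresponding pair for $\tilde u$. Both $|x-\tilde x|$ and $|y-\tilde y|$ are at most $2\sigma\rho_i$, so
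\begin{gather*}
|\beta(x,y)-\beta(\tilde x,\tilde y)|\le4\sigma^\alpha\ell_i^2/\rho_i,\\
|(y-x)-(\tilde y-\tilde x)|\le\rho_i\min(4\sigma,1/\ell_i)\le4\rho_i\sigma^\alpha\ell_i^{\alpha-1}.
\end{gather*}
With \eqref{eq:B} and $|\tilde y-\tilde x|\le\rho_i/\ell_i$ we obtain $|B(x,y)-B(\tilde x,\tilde y)|\le4\sigma^\alpha\ell_i$. Thus $[(Q(u)-Q(\tilde u))v]_1\le12\sigma^\alpha[v]_0$, and \eqref{eq:jac} and \eqref{eq:lin0} complete the proof.
\end{proof}

\begin{theorem}\label{th:crit}
There are $C_0\ge1$ and $0<\varepsilon_0\le1/(2C_0)$, depending only on $d$ and $\alpha$, such that the following holds. If $f$ has an $(\varepsilon,\alpha)$-weight $\rho$ with $\varepsilon\le\varepsilon_0$, then the iteration \eqref{eq:newton} is well defined and converges to a zero $u^n$ of $F$. Moreover $\|u^n-f\|\le C_0\varepsilon$ and
\[
|u_i^{n,s}-u_i^n|\le\rho_i\,(C_0\varepsilon)^{(1+\alpha)^s}\qquad\text{for all }i\text{ and }s\ge0 .
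\]
\end{theorem}

\begin{proof}
Put $r=4C_1\varepsilon$, and let $\varepsilon_0\le\varepsilon_1$ be so small that $C_1r\le1/5$. By \eqref{eq:close} and \eqref{eq:res}, the map $u\mapsto u-J^{-1}F(u)$ has Lipschitz constant $1/5$ on $\mathcal B_r$ and moves $f$ by at most $r/4$. It therefore maps $\mathcal B_{r/2}$ into itself and has a fixed point $u^n$ there.

For $u\in\mathcal B_r$, \eqref{eq:close} shows that $F'(u)$ is invertible and that $F'(u)^{-1}J$ has operator norm at most $5/4$ for both $\|\cdot\|$ and $[\cdot]_0$. With $w=u-u^n$, the Newton update $u^+$ of $u$ satisfies
\[
u^+-u^n=F'(u)^{-1}J\int_0^1J^{-1}\bigl(F'(u)-F'(u-tw)\bigr)w\,dt .
\]
By \eqref{eq:close}, $\|u^+-u^n\|\le\frac54\cdot\frac25\|w\|=\frac12\|w\|$. Hence the iterates stay within distance $r/2$ of $u^n$, and so in $\mathcal B_r$. By \eqref{eq:holder}, $\kappa[u^+-u^n]_0\le(\kappa[w]_0)^{1+\alpha}$ with $\kappa=(5C_1/4)^{1/\alpha}$. The assertion follows with $C_0=2\kappa C_1$, after decreasing $\varepsilon_0$ if necessary.
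\end{proof}

To apply this criterion we have to construct a weight. Recall that if $D\ge0$ on $\R$ and $D'$ has Lipschitz constant $L$, then $0\le D(x)+D'(x)t+Lt^2/2$ for all $t$. This gives Glaeser's inequality
\begin{equation}\label{eq:glaeser}
D'(x)^2\le2LD(x),
\end{equation}
so $\sqrt D$ has Lipschitz constant $\sqrt{L/2}$. We can now prove the main result.

\begin{theorem}\label{th:main}
There are $c,C>0$, depending only on $d$, with the following property. Let $L,M>0$, let $D'$ have Lipschitz constant $L$ on $\R$, and let $f=u^{n-1}\in V$ satisfy $|f_j-f_i|\le Mh$ for $i\sim j$. Assume that $D\ge0$ on $\R$ or, more generally, that
\begin{equation}\label{eq:sqrt}
D(f_i)\ge0,\qquad\Bigl|\sqrt{D(f_j)}-\sqrt{D(f_i)}\Bigr|\le\sqrt L\,Mh\qquad(i\sim j).
\end{equation}
If $\DT\le c/(LM^2)$, then for every $h>0$ the Newton iteration \eqref{eq:newton} is well defined and converges to a zero $u^n$ of $F$. With $\vartheta=CM\sqrt{L\DT}\le1/2$ one has
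\begin{equation}\label{eq:rate}
|u_i^{n,s}-u_i^n|\le CM\sqrt{h^2+\DT\,D(f_i)}\;\vartheta^{2^s-1}\qquad\text{for all }i\text{ and }s\ge0 .
\end{equation}
Furthermore $|u_j^n-u_i^n|\le(1+C)Mh$ for $i\sim j$.
\end{theorem}

\begin{proof}
By \eqref{eq:glaeser} we may assume \eqref{eq:sqrt}. The function $a'$ has Lipschitz constant $\Lambda=L\DT/h^2$. Set
\[
\mu=M\sqrt{L\DT},\qquad\psi_i=|a'(f_i)|+\sqrt\Lambda\,\ell_i,\qquad\rho_i=\ell_i^2/\psi_i .
\]
We claim that $\rho$ is a $(24\mu,1)$-weight if $\mu\le1/24$.

Since $\rho_i\le\ell_i/\sqrt\Lambda$, we have $\Lambda\le\ell_i^2/\rho_i^2$, and $|a'|\le|a'(f_i)|+\Lambda\rho_i\le\psi_i$ on $I_i$. This is \eqref{eq:W2}.

The hypotheses say that $\sqrt\Lambda|f_j-f_i|\le\mu$ and $|\sqrt{a(f_j)}-\sqrt{a(f_i)}|\le\mu$. Hence $|a(f_j)-a(f_i)|\le2\mu\ell_i+\mu^2$, and by Taylor's formula $|a'(f_i)||f_j-f_i|\le2\mu\ell_i+\frac32\mu^2$. It follows that $\psi_i|f_j-f_i|\le4\mu\ell_i$, that is,
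\[
|f_j-f_i|\le\eta\rho_i,\qquad\text{where }\eta=4\mu/\ell_i\le1/6 .
\]
We also have $|\ell_j^2-\ell_i^2|\le\eta\ell_i^2$, so $|\ell_j-\ell_i|\le\eta\ell_i$ and
\[
|\psi_j-\psi_i|\le\Lambda\eta\rho_i+\sqrt\Lambda\,\eta\ell_i\le2\eta\psi_i .
\]
Thus $|\rho_j/\rho_i-1|\le3\eta/(1-2\eta)\le6\eta$, which proves \eqref{eq:W1} and the claim.

Apply Theorem~\ref{th:crit} with $\alpha=1$, and take $c=(\varepsilon_0/24)^2$ and $C=24C_0$. We get $|u_i^{n,s}-u_i^n|\le\rho_i\vartheta^{2^s}$ and $|(\nabla(u^n-f))_{ij}|\le\vartheta\rho_i/\ell_i$. Both conclusions follow from $\vartheta\rho_i\le\vartheta\ell_i/\sqrt\Lambda=CMh\ell_i$.
\end{proof}

\begin{remark}
Condition \eqref{eq:sqrt} accommodates diffusivities, such as $D(u)=2u$, that are nonnegative only on the range of the solution. For bounded Lipschitz data it always holds with $M=O(h^{-1/2})$, which recovers the restriction $\DT\le Ch$ of \citet{DSS} in every dimension. If $f$ samples a periodic function $u$ with Lipschitz gradient and $D(u)\ge0$, then Glaeser's inequality applies to $\phi=D(u)$, and $M$ is again independent of $h$. The same is true on an interval, provided that $\phi'=0$ at each endpoint where $\phi=0$.
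\end{remark}

The restriction on $\DT$ in Theorem~\ref{th:main} is optimal up to the value of $c$.

\begin{proposition}\label{prop:cycle}
Suppose that the grid has an interior node whose $2d$ neighbours are distinct interior nodes. Let $h,L,M>0$ and $\DT\ge32/(LM^2)$. There are a nondecreasing $D\ge0$, whose derivative has Lipschitz constant at most $L$, and $0\le f\in V$ with $|f_j-f_i|\le Mh$, such that the iterates \eqref{eq:newton} alternate between two different vectors.
\end{proposition}

\begin{proof}
Measuring $u$ in units of $Mh$, it suffices to find $f$ with $|f_j-f_i|\le1$ and $a$ with $|a''|\le32$. Let $\kappa=2/(2d-1)$. Take $a\in C^1(\R)$ equal to $0$ on $(-\infty,\frac12]$ and to $\kappa$ on $[1,\infty)$, with $a''=16\kappa$ on $(\frac12,\frac34)$ and $a''=-16\kappa$ on $(\frac34,1)$. Let $f$ be $1$ at the given node and $0$ elsewhere.

Whenever $a'(u_i)=0$ at all nodes, the Newton update of $u$ is the unique solution of
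\[
u_i^+-\sum_{j\sim i}\frac{a(u_i)+a(u_j)}2\,(u_j^+-u_i^+)=f_i .
\]
Substitution shows that $u^{n,1}$ equals $1/2$ at the given node, $1/(4d)$ at its neighbours and $0$ elsewhere. Both $a$ and $a'$ vanish at these values, so $u^{n,2}=f$.
\end{proof}

\section{Convergence over many time steps}\label{sec:many}

Theorem~\ref{th:main}, like its predecessor, makes an assumption on the previous time level. Its last estimate cannot be iterated, since it loses a factor at each step. We improve that estimate by a discrete form of Bernstein's gradient argument, whose combination with \eqref{eq:glaeser} is classical for degenerate equations \citep[see][]{OR}.

For a periodic grid function $u$, let $\xi(i)=(u_{i+e_k}-u_i)_{k=1}^d$ and $\sigma(u)=\max_i|\xi(i)|$, with the Euclidean norm. Constants in this section depend only on $d$.

\begin{lemma}\label{lem:bern}
Let $D\ge0$ on $\R$, let $D'$ have Lipschitz constant $L$, and put $\Lambda=L\DT/h^2$. If $F(u)=0$ on a periodic grid, then $\sigma(u)\le\sigma(f)+C\Lambda\sigma(u)^3$.
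\end{lemma}

\begin{proof}
Assume that $\sigma=\sigma(u)>0$ is attained at the origin. Put $v=u-u_0$, $a_0=a(u_0)$ and $a_1=a'(u_0)$. Within two edges of the origin $|v|\le2\sigma$, and there Taylor's formula gives
\[
g(u_i,u_j)=a_0(v_j-v_i)+\tfrac12a_1(v_j^2-v_i^2)+O(\Lambda\sigma^3).
\]
Let $\partial_k$ be the forward difference in the direction $e_k$. Subtracting the equations at $e_k$ and at $0$ we obtain
\begin{equation}\label{eq:diff}
\xi_k(0)-(\partial_kf)_0=-a_0(A\xi_k)_0-\tfrac12a_1(\partial_kAv^2)_0+O(\Lambda\sigma^3).
\end{equation}
Define $W\ge0$ by $W^2=\sum_{j\sim0}|\xi(j)-\xi(0)|^2$. Since $|\xi(j)|\le|\xi(0)|$,
\[
\sum_k\xi_k(0)(A\xi_k)_0=\sum_{j\sim0}\xi(0)\cdot(\xi(0)-\xi(j))\ge\tfrac12W^2 .
\]

Consider the linear function $\bar v_i=\xi(0)\cdot i$. We have $v_0=0$, $v_{e_l}=\xi_l(0)$, $v_{-e_l}=-\xi_l(-e_l)$ and $v_{j+e_k}=v_j+\xi_k(j)$. Hence $|v-\bar v|\le2W$, and so $|v^2-\bar v^2|\le8\sigma W$, at all the nodes that enter $(\partial_kAv^2)_0$. As $A\bar v^2$ is constant, it follows that $|(\partial_kAv^2)_0|\le C\sigma W$.

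Multiplying \eqref{eq:diff} by $\xi_k(0)$ and summing over $k$, we arrive at
\[
\sigma^2-\sigma\,\sigma(f)\le-\tfrac12a_0W^2+C|a_1|\sigma^2W+C\Lambda\sigma^4 .
\]
By \eqref{eq:glaeser}, $a_1^2\le2\Lambda a_0$, so Young's inequality bounds the right side by $C\Lambda\sigma^4$.
\end{proof}

\begin{theorem}\label{th:many}
Let $L,M>0$, let $D\ge0$ on $\R$, let $D'$ have Lipschitz constant $L$, and let $u^0\in V$ satisfy $|u_j^0-u_i^0|\le Mh$ for $i\sim j$. In the Dirichlet case assume also that $D(0)=0$ and $u^0\ge0$. There is $c'>0$, depending only on $d$, such that for every $h$ and all time levels
\[
0=t^0<t^1<\dots\le c'/(LM^2)
\]
the Newton iteration converges at every step, and \eqref{eq:rate} holds with $M$ replaced by $\bar M=2\sqrt d\,M$.
\end{theorem}

\begin{proof}
Consider first a periodic grid, and let $M_n=\sigma(u^n)/h$, so that $M_0\le\bar M/2$. Suppose that $u^0,\dots,u^{n-1}$ have been computed and that $M_0,\dots,M_{n-1}\le\bar M$. For small $c'$, Theorem~\ref{th:main} applies with $\bar M$ at the steps $l=1,\dots,n$. It produces $u^n$ and gives $M_l\le C\bar M$. Lemma~\ref{lem:bern} then yields $M_l\le M_{l-1}+CL\bar M^3(t^l-t^{l-1})$. Summing, $M_n\le\bar M/2+CL\bar M^3t^n\le\bar M$ if $c'$ is small enough.

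In the Dirichlet case all the $u^n$ are nonnegative by the minimum principle. Since $D'(0)=0$, the function $D(|x|)$ satisfies the hypotheses of Lemma~\ref{lem:bern}, and the odd extensions of the $u^n$ solve the periodic scheme with this diffusivity. The same induction applies, with $M_n$ computed from these extensions.
\end{proof}

\section{The porous medium equation}\label{sec:pme}

We now take $D(u)=m|u|^{m-1}$ for $m>2$ and $D(u)=2u$ for $m=2$. For $u\ge0$, $D(u)$ is a constant multiple of the pressure. At a moving front the pressure has a corner, and $\sqrt{D(u)}$ is not Lipschitz continuous. We treat first a single step in any dimension and then, in one dimension, the whole evolution and the necessity of the step restriction.

We set $p=m-1$, and we let $\alpha=m-2$ if $2<m<3$ and $\alpha=1$ otherwise. Constants depend only on $d$ and $m$. Multiplying $u$ by $(m\DT/h^2)^{1/p}$ reduces the scheme to the case $a(x)=x^p$ for $x\ge0$. We call these the scaled variables.

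\subsection{Convergence in one time step}

\begin{theorem}\label{th:pme}
Let $m\ge2$ and $0\le f\in V$. There is $c=c(d,m)>0$ such that, if
\[
\omega:=\frac{\sqrt{\DT}}h\max_{i\sim j}\Bigl|\sqrt{D(f_j)}-\sqrt{D(f_i)}\Bigr|\le c,
\]
then the iteration \eqref{eq:newton} converges to a nonnegative zero $u^n$ of $F$, and
\begin{equation}\label{eq:pmerate}
|u_i^{n,s}-u_i^n|\le\bigl(f_i+(h^2/\DT)^{1/p}\bigr)\,2^{-(1+\alpha)^s}.
\end{equation}
In particular this holds if $|D(f_j)-D(f_i)|\le Kh$ for $i\sim j$ and $\DT\le c^2h/K$.
\end{theorem}

\begin{proof}
In scaled variables take $\rho_i=\kappa(1+f_i)$ with $0<\kappa\le1$. On $I_i$, $|a'|$ is at most $C(1+f_i)^{p-1}$, and the $\alpha$-H\"older constant of $a'$ is at most $C(1+f_i)^{p-1-\alpha}$. Since $\ell_i^2$ is comparable to $(1+f_i)^p$, \eqref{eq:W2} holds for a suitable $\kappa=\kappa(m)$.

The numbers $y_i=f_i^{p/2}$ satisfy $|y_j-y_i|\le\omega\le1$. If $y_i\ge2$, the mean value theorem gives $|f_j-f_i|\le Cf_i^{1-p/2}\omega$. If $y_i\le2$, the H\"older continuity of $y^{2/p}$ on $[0,3]$ gives $|f_j-f_i|\le C\omega^{\min(1,2/p)}$. As $|\rho_j-\rho_i|\le|f_j-f_i|$, in both cases \eqref{eq:W1} holds with $\varepsilon=Cc^{\min(1,2/p)}$. For small $c$, Theorem~\ref{th:crit} gives convergence and \eqref{eq:pmerate}.

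For $m>2$ the limit $u=u^n$ is nonnegative by the minimum principle. For $m=2$ the scaled scheme gives $u_i\ge\frac12\sum_{j\sim i}(u_j^2-u_i^2)\ge-du_i^2$, so $u_i\ge0$ or $u_i\le-1/d$. The second case is excluded for small $c$, since $u_i\ge f_i-C_0\varepsilon(1+f_i)\ge-C_0\varepsilon$. The last assertion follows from $\omega^2\le K\DT/h$.
\end{proof}

\subsection{Convergence for all times in one dimension}

In one dimension the exact pressure remains Lipschitz continuous \citep{Aronson}. Discrete bounds of this kind are known for explicit schemes written in the pressure variable \citep{DBH,Mons}. We need one for the implicit scheme \eqref{eq:F}, which for nonnegative functions we write as
\begin{equation}\label{eq:nu}
u_i-f_i=\nu\sum_{j=i\pm1}g(u_i,u_j),\qquad g(x,y)=\tfrac12(x^p+y^p)(y-x).
\end{equation}
From now on $g$ denotes this function; $\nu=m\DT/h^2$ in the original variables and $\nu=1$ in the scaled ones. By convexity of $x^p$,
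\begin{equation}\label{eq:mono}
g_y(x,y)\ge y^p,\qquad g_x(x,y)\le-x^p\qquad(x,y\ge0).
\end{equation}

For parameters $\kappa\ge2$ and $0<\delta\le1/2$ put
\[
\theta(t)=1+\delta t+\kappa^{-2}(1-e^{-\kappa t}),\qquad t\ge0 .
\]
Then $\delta\le\theta'\le1$, $-e^{-2t}\le\theta''<0$ and $\theta-t\theta'\ge1$. Define $S(t)>t$ by $g(t,S(t))=\theta(t)$. By \eqref{eq:mono}, the inequality $g(t,y)\le\theta(t)$ is equivalent to $y\le S(t)$, and $S'=(\theta'-g_x)/g_y>0$.

\begin{lemma}\label{lem:touch}
One can choose $\kappa$ and $\delta$, depending only on $p\ge1$, so that the following holds. Let $u,f\ge0$ solve \eqref{eq:nu} on $\Z$ with $0\le\nu\le1$, and let $u_j\le S(u_i)$ whenever $i\sim j$. If $u_j=S(u_i)$ for some pair $i\sim j$, then $f_j\ge S(f_i)$ for that pair.
\end{lemma}

\begin{proof}
We first show that $S$ is convex on $[t_1,\infty)$ for some $t_1>0$ depending only on $p$. If $p=1$, then $S^2=t^2+2\theta$ and
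\[
S^3S''=2(\theta-t\theta')-\theta'^2+\theta''S^2\ge1-e^{-2t}(t^2+2t+2),
\]
which is positive for large $t$. If $p>1$, homogeneity gives $S=t+t\Psi(w)$. Here $w=\theta t^{-p-1}$, and $\Psi$ is the inverse of $x\mapsto g(1,1+x)$, which is smooth near $0$ with $\Psi'(0)=1$. We have $|w'|\le(p+1)w/t$ and
\[
(tw)''=t^{-p-2}\bigl(p(p+1)\theta-2pt\theta'+t^2\theta''\bigr)\ge p(p-1)w/t .
\]
Since $w\le(1+t)t^{-p-1}\to0$, it follows that $S''=\Psi'(w)(tw)''+t\Psi''(w)w'^2>0$ for large $t$, uniformly in $\kappa$ and $\delta$.

Because $1\le\theta\le1+t$, there is $t_2=t_2(p)\ge S(t_1)$. For $t\le t_2$ the point $(t,S(t))$ lies in the compact set $\{0\le x\le t_2,\ y\ge0,\ 1\le g(x,y)\le1+t_2\}$, on which $y>x$. Hence there is $\gamma=\gamma(p)\in(0,1]$ such that
\begin{equation}\label{eq:gamma}
\gamma\le S(t)-t\le1/\gamma,\qquad S'(t)\ge\gamma/\kappa\qquad(0\le t\le t_2).
\end{equation}
For the last bound, note that $-g_x$ is positive on that set if $p>1$, while for $p=1$ we have $\theta'-g_x=\theta'(t)+t\ge\theta'(0)\ge1/\kappa$. We fix the parameters so that
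\begin{equation}\label{eq:par}
\gamma\kappa\ge4,\qquad\gamma(e^{\gamma\kappa}-1)\ge2\kappa,\qquad\delta=\gamma\kappa^{-2}e^{-\kappa t_2}.
\end{equation}

Now let $y=u_i$ and $u_j=S(y)$. Put $x=S^{-1}(y)$ if $y\ge S(0)$, and $x=0$ otherwise. In both cases $g(x,y)\le\theta(x)\le\theta(y)$, and the value of $u$ at the other neighbour of $i$ is at least $x$. The equations at $i$ and at $j$, together with \eqref{eq:mono}, give
\[
0\le f_i\le\bar y:=y-\nu\bigl(\theta(y)-g(x,y)\bigr),\qquad
f_j\ge S(y)-\nu\bigl(\theta(S(y))-\theta(y)\bigr).
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
S(y)-S(\bar y)\ge\nu\bigl(\theta(S(y))-\theta(y)\bigr).
\end{equation}

Suppose that $x\ge t_1$. Then $y=S(x)$ and $\bar y=(1-\eta)y+\eta x$, where $\eta=\nu(\theta(y)-\theta(x))/(y-x)\in[0,1]$. By convexity of $S$, the left side of \eqref{eq:goal} is at least $\eta(S(y)-y)$. By concavity of $\theta$, this is at least the right side.

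Suppose that $x<t_1$, so that $y\le t_2$. By \eqref{eq:gamma} and the choice of $\delta$, the right side of \eqref{eq:goal} is at most $2\nu\kappa^{-2}e^{-\kappa y}$, and the left side is at least $\nu\gamma\kappa^{-1}(\theta(y)-g(x,y))$. If $y-x\ge\gamma$, then
\[
\theta(y)-g(x,y)\ge\theta(y)-\theta(x)\ge\kappa^{-2}e^{-\kappa y}(e^{\gamma\kappa}-1).
\]
If $y-x<\gamma$, then $y\ne S(x)$, so $x=0$, $y<1$ and $\theta(y)-g(0,y)\ge1/2$. In either case \eqref{eq:goal} follows from \eqref{eq:par}.
\end{proof}

\begin{theorem}\label{th:global}
Let $m\ge2$, $d=1$, and let the grid be periodic. Suppose that $u^0\ge0$ and $|D(u_j^0)-D(u_i^0)|\le Kh$ for $i\sim j$. There are $c,C>0$, depending only on $m$, such that if $\DT\le ch/K$, then at every step $n\ge1$ the Newton iteration converges, \eqref{eq:pmerate} holds, and
\[
|D(u_j^n)-D(u_i^n)|\le CKh\qquad(i\sim j).
\]
\end{theorem}

\begin{proof}
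For $f\ge0$ and any $\nu\ge0$, system \eqref{eq:nu} has a solution with $0\le u\le\max f$. This follows from Brouwer's theorem, applied to the map that freezes the diffusion coefficients and solves the resulting linear system. By \eqref{eq:mono}, at nonnegative vectors the Jacobian has nonpositive off-diagonal entries, and its column sums equal $1$. Its averages along segments are therefore strictly diagonally dominant by columns, and the nonnegative solution $u(\nu)$ is unique. By compactness it depends continuously on $\nu$.

The function $\sigma^{p+1}\theta(x/\sigma)$, taken to be $0$ at $\sigma=0$, is continuous in $(\sigma,x)$ and increases strictly from $0$ to $\infty$ with $\sigma$. For $u\ge0$ let $\Sigma(u)$ be the least $\sigma\ge0$ such that
\[
g(u_i,u_j)\le\sigma^{p+1}\theta(u_i/\sigma)\qquad\text{whenever }i\sim j .
\]
Then $\Sigma$ is continuous. We claim that
\begin{equation}\label{eq:equiv}
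\delta\,\Sigma(u)^p\le\max_{i\sim j}|u_j^p-u_i^p|\le4p\,\Sigma(u)^p .
\end{equation}
Indeed, for $0\le x\le y$,
\[
\frac{y(y^p-x^p)}{2p}\le g(x,y)\le y(y^p-x^p),\qquad
\delta\sigma^p(\sigma+x)\le\sigma^{p+1}\theta(x/\sigma)\le\sigma^p(\sigma+x).
\]
If $y^p-x^p\le\delta\sigma^p$, then $y\le\sigma+x$ and $g(x,y)\le\delta\sigma^p(\sigma+x)$. This gives the first inequality in \eqref{eq:equiv}. If $g(x,y)\le\sigma^p(\sigma+x)$, then either $y\le\sigma$ or $\sigma+x\le2y$, and in both cases $y^p-x^p\le4p\sigma^p$. This gives the second.

Suppose now that $\nu>0$ and $\nu\Sigma(f)^p<1$. Let $0\le\nu'\le\nu$ and $\sigma=\Sigma(u(\nu'))$. If $0<\sigma\le\nu^{-1/p}$, then Lemma~\ref{lem:touch} applies to $u(\nu')/\sigma$ and $f/\sigma$, with parameter $\nu'\sigma^p$, and gives $\Sigma(f)\ge\sigma$. So the continuous function $\nu'\mapsto\Sigma(u(\nu'))$, which starts at $\Sigma(f)$, omits the nonempty interval $(\Sigma(f),\nu^{-1/p}]$. Hence $\Sigma(u(\nu))\le\Sigma(f)$.

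With $\nu=m\DT/h^2$, \eqref{eq:equiv} gives $\nu\Sigma(u^0)^p\le c/\delta$. If $c<\delta$, the nonnegative solutions of the scheme thus satisfy $\Sigma(u^n)\le\Sigma(u^0)$ for all $n$, and the pressure bound holds with $C=4p/\delta$. After decreasing $c$, Theorem~\ref{th:pme} applies at every step, and by uniqueness its limit is $u^n$.
\end{proof}

\subsection{A lower bound for the number of iterations}

It is folklore that a Newton step advances a degenerate front by at most one cell. To turn this into a lower bound we have to show that the discrete solution is not small many cells ahead of the old front.

\begin{proposition}\label{prop:lower}
Let $m\ge2$, $d=1$ and $k\ge2$, and number the grid so that $-2k,\dots,3k$ are distinct interior nodes. Let $f\ge0$ satisfy
\[
f_j=0\quad(0\le j\le3k),\qquad D(f_{-j})\ge K(j-1)h\quad(1\le j\le k).
\]
There is $c=c(m)>0$ such that, if $k\le cK\DT/h$, then every nonnegative zero $u$ of $F$ satisfies
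\[
\max_{k\le j\le2k}D(u_j)>k^2h^2/\DT .
\]
On the other hand, the iterates $u^{n,s}$ with $s\le k$, as long as they are defined, vanish at the nodes $k,\dots,2k$.
\end{proposition}

\begin{proof}
If $f_j=0$ and an iterate vanishes at $j-1$, $j$ and $j+1$, then $F_j=0$ and row $j$ of the Jacobian is that of the identity. By induction $u^{n,s}_j=0$ for $s\le j\le3k-s$, which proves the last assertion.

For the first one we use scaled variables. Put $P=K\DT/h$, $X=k^{2/p}$ and $q_j=g(u_{j+1},u_j)$, so that $u_j-f_j=q_{j-1}-q_j$. Suppose that $u_j\le X$ for $k\le j\le2k$. Then $u_l-u_{l+1}\le X/k$ for some $l$ with $k\le l<2k$, and so $q_l\le X^{p+1}/k=kX$. With $U=\max_{|j|\le2k}u_j$, summation gives
\begin{equation}\label{eq:flux}
q_j\le kX+4kU-\sum_{i=j+1}^lf_i\qquad(-2k\le j\le l).
\end{equation}
By \eqref{eq:mono}, $u_j^{p+1}-u_{j+1}^{p+1}\le(p+1)\max(q_j,0)$. If $U>X$, we sum this from a maximum point up to the node $k$ and get $U^{p+1}\le k^2X+15(p+1)k^2U$. Thus $U\le CX$ in all cases.

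There is also $j$ with $-2k\le j<-k$ and $u_{j+1}-u_j\le U/k$. For this $j$ we have $q_j\ge-U^{p+1}/k\ge-CkX$, and \eqref{eq:flux} yields
\[
CkX\ge\sum_{i=1}^kf_{-i}\ge\sum_{i=1}^k\bigl(P(i-1)\bigr)^{1/p}\ge\frac k4\,(Pk)^{1/p}.
\]
Hence $P\le Ck$, which contradicts $k\le cP$ if $c$ is small.
\end{proof}

\begin{remark}
A Barenblatt profile whose support lies inside the interval satisfies these hypotheses, for some $K>0$ and with $k=\lfloor cK\DT/h\rfloor$, when $\DT$ is small and $\DT/h$ is large. After $k$ iterations the error in the pressure is then still at least of order $K^2\DT$, and \eqref{eq:pmerate} fails. The restriction $\DT=O(h)$ for data with Lipschitz pressure is therefore necessary for a uniform rate. The proposition does not assert divergence for larger steps.
\end{remark}

\section{Conclusions and open problems}\label{sec:concl}

For nonnegative diffusivities with Lipschitz derivative and for Lipschitz data, the restriction $\DT\le Ch$ can be replaced by $LM^2\DT\le c$. The new condition does not involve the mesh, gives quadratic convergence in every dimension, and is optimal up to the constant. For the porous medium equation with $m\ge2$ and Lipschitz pressure, $\DT=O(h)$ is sufficient for a uniform rate, and the one-dimensional moving front shows that it is also necessary.

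Our proofs use uniform grids on boxes, and we have not tried to optimize the constants. An extension to finite elements on general domains would need a substitute for Lemma~\ref{lem:kernel} and for the reflection argument. We also leave open whether, for $m>2$, the iteration eventually converges at a moving front when $\DT/h$ is large.

\end{document}
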